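# From Affine Systems to Interconnection-Closed Model Classes: A Converse to the Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which model classes admit a fundamental lemma, in the sense that one finite experiment determines the behavior of every controllable system of bounded order. We consider classes of discrete-time state-space systems that are closed under interconnection and contain all constant signals, in two settings. In the first, channels are scalar, all static blocks are real-analytic, and some block is onto and depends on two arguments. A fundamental lemma then holds if and only if one change of coordinate makes all systems affine or all systems monomial. In the second, channels take values in $\mathbb R^d$, blocks are smooth, and the class contains a possibly nonlinear adder together with its inverses. A fundamental lemma then holds if and only if one change of coordinates makes all systems graded polynomial. If it fails, no system in the class is identifiable from finite data. In both settings, all systems have finite-lag input–output representations if and only if the class is affine in suitable coordinates.

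## 1 Introduction

Data-driven control rests on the fact that one experiment can replace a model. For controllable linear time-invariant systems, this is the *fundamental lemma* [1]. If the input is persistently exciting, the windows of the measured trajectory span all trajectories of the same length. The only measure of complexity needed to design the experiment is a bound on the order.

Padoan, Eising, and Markovsky [2] carry the lemma, and the representation theory behind it [3], over to affine time-invariant (ATI) systems. They argue that each model class needs its own notion of excitation, and they close by asking which model classes are tractable.

We address this question for classes that share two features of the ATI class: they are closed under interconnection, and they allow arbitrary constant offsets. No linear structure or dictionary of basis functions is assumed. Under the regularity and nondegeneracy assumptions listed below, the existence of a single persistently exciting input forces the whole class into an explicit normal form.

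*Related work.* Data-driven representations are available for Hammerstein and Wiener systems [4], Volterra systems [5], systems with a Koopman embedding [6], piecewise affine systems [7], and models in reproducing kernel spaces [8]. Sasfi et al. [9] represent polynomial behaviors of bounded degree by lifted data matrices. Input design for given basis functions is studied in [10], and [11] proves that persistence of excitation is necessary for an input to work for all controllable linear systems. These works fix a model class and study its data. Here the model class is the unknown. To our knowledge, the resulting classification is new.

Several ingredients are borrowed. Our construction of universal inputs follows Sontag [12]. The alternative between addition and multiplication recalls the Elekes–Rónyai theorem [13], where the ratio of partial derivatives used in Appendix C also appears, and the trichotomy for o-minimal structures [14]. A finite analogue of our graded normal form is the polynomial description of nilpotent algebras of prime power order [15]. The vector case of Theorem 5 adapts the classical argument that abelian Mal'tsev algebras are affine [16], [17]. The coordinates in Appendix D are the canonical coordinates of web geometry [18].

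*Contributions.* We prove three results for interconnection-closed classes with constants.

1. For analytic classes with scalar channels and an onto block depending on two arguments, only affine and monomial classes admit a fundamental lemma, up to a change of coordinate (Theorem 2).
2. For smooth classes with channels in $\mathbb R^d$ and a nonlinear adder with its inverses, only graded polynomial classes do, up to a change of coordinates. In all other such classes, no system is identifiable (Theorem 3). For graded classes, almost every input of polynomial length suffices (Theorem 4).
3. Under either set of assumptions, only affine classes guarantee finite-lag input–output representations (Theorem 5).

*Paper organization.* Section 2 motivates the problem, and Section 3 introduces the model classes. Section 4 states the classification, and Section 5 treats input–output representations. Section 6 discusses the assumptions, Section 7 gives examples, and Section 8 concludes. Proofs are in the appendices.

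*Notation and terminology.* The shift is $(\sigma w)(t)=w(t+1)$. A *window* of length $L$ consists of $L$ consecutive samples, and $H_L(w)$ is the Hankel matrix whose columns are these windows. Smooth means $C^\infty$, and analytic means real-analytic. A meromorphic function is locally a quotient of analytic functions. We write $\partial_iF$ for the derivative of $F$ in its $i$th argument.

## 2 A motivating application in data-driven control

A predictive controller built from data needs two guarantees. The recorded experiment must determine the behavior, and a finite window of recent measurements must fix the initial condition. For ATI systems, the second follows from the Cayley–Hamilton theorem and the first from the following result.

**Theorem 1** [2, Theorem 7]. Let $w_d=(u_d,y_d)$ be a trajectory of a controllable ATI system of order $n$ with $m$ inputs. If

$$
\operatorname{rank}\begin{bmatrix}H_{n+L}(u_d)\\ \mathbb 1^\top\end{bmatrix}=m(n+L)+1,
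\tag{1}
$$

then every trajectory of length $L$ equals $H_L(w_d)g$ for some $g$ with $\mathbb 1^\top g=1$.

Theorem 1 requires no knowledge of how the plant is wired. Suppose now that a plant consists of delays and copies of a known nonlinear component, with unknown wiring and offsets. Compare the components

$$
f(x,u)=x+u+xu \qquad\text{and}\qquad f(x,u)=x+2u+xu .
\tag{2}
$$

Both generate polynomials of unbounded degree, so no finite dictionary covers either class. Yet the first class admits a fundamental lemma, while the second has no persistently exciting input at all. The results below explain this difference.

## 3 Model classes

### 3.1 Libraries and interconnection

Each channel takes values in a connected smooth manifold $\mathbb W$ of dimension $d\ge1$. A *library* is a family $\mathcal C=\bigcup_{N\ge1}\mathcal C_N$ of smooth maps $\mathbb W^N\to\mathbb W$, called *blocks*, that contains all projections and constant maps and is closed under composition.

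The *model class* $\mathcal M(\mathcal C)$ consists of the systems

$$
\sigma x=f(x,u),\qquad y=h(x,u),
\tag{3}
$$

with $x(t)\in\mathbb W^n$, $u(t)\in\mathbb W^m$, and $y(t)\in\mathbb W^p$, where all components of $f$ and $h$ are blocks. Here $m,p\ge1$, and $n\ge0$ is the *order*. These are the systems obtained by wiring blocks and unit delays without algebraic loops.

The *behavior* of (3) is the set of its finite trajectories $w=(u,y)$ from arbitrary initial states. The system is *controllable* if every state can be steered to every other state.

A library *has a junction* if it contains blocks $j,j',j''$ such that

$$
z=j(x,y)\iff x=j'(z,y)\iff y=j''(x,z).
$$

A junction is thus a law among three signals, any two of which determine the third. Addition is an example, as is multiplication in a Lie group.

### 3.2 Persistence of excitation

A finite input with $m$ channels is *persistently exciting of order $L$ for $\mathcal C$* if any two blocks in $\mathcal C_{mL}$ that agree on its windows of length $L$ are equal. For the library of all affine maps, this is the condition introduced in [2].

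A finite set $D\subset\mathbb W^N$ is *determining* if any two blocks in $\mathcal C_N$ that agree on $D$ are equal.

**Lemma 1 (Existence of exciting inputs).** If a persistently exciting input exists for some $m$ and $L$, then there is a determining set $D\subset\mathbb W$. If $D$ is determining, then so is $D^N$ for every $N$, and persistently exciting inputs exist for all $m$ and $L$.

A finite input $u_d$ is *universal for order $n$* if any two controllable systems in $\mathcal M(\mathcal C)$ of order at most $n$ that share a trajectory $(u_d,y_d)$ have the same behavior. The class *admits a fundamental lemma* if universal inputs exist for all $m$ and $n$. This definition does not prescribe how the behavior is recovered, so our necessary conditions apply to any form of data-driven representation.

We also use a much weaker property. A system is *identifiable* if it has finitely many trajectories such that every system in $\mathcal M(\mathcal C)$ with these trajectories and the same state equation has the same behavior. The experiments may now be tailored to the system.

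### 3.3 Three normal forms

A library on an open subset of $\mathbb R^d$ is *affine* if all its blocks are affine. A library on an open interval containing $0$ is *monomial* if all its blocks have the form

$$
F(z)=c\,z_1^{a_1}\cdots z_N^{a_N},\qquad c\in\mathbb R,\quad a_i\in\{0,1,2,\dots\}.
$$

Next, fix positive integers $\kappa=(\kappa_1,\dots,\kappa_d)$ and give weight $\kappa_i$ to the $i$th coordinate of every channel. Let $\mathcal G(\kappa)$ consist of the polynomial maps $(\mathbb R^d)^N\to\mathbb R^d$ whose $i$th component has weighted degree at most $\kappa_i$, for each $i$. Substituting such maps does not raise weighted degrees, so $\mathcal G(\kappa)$ is a library. A library is *graded* if all its blocks are restrictions of maps in one $\mathcal G(\kappa)$. Equal weights give the affine maps.

A library has one of these forms *in the coordinates $\psi$* if it has that form after the diffeomorphism $\psi$ is applied to every channel.

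## 4 Model classes with a fundamental lemma

### 4.1 Scalar channels

For scalar channels, the library need not contain any form of addition or subtraction.

**Theorem 2 (Classification for scalar channels).** Let $\mathcal C$ be a library of analytic blocks on $\mathbb R$, one of which depends on at least two arguments.

(a) A persistently exciting input exists if and only if there is a meromorphic function $\omega\not\equiv0$ on $\mathbb R$ such that every nonconstant block $F\in\mathcal C_N$ satisfies

$$
\omega(F(x))\,\partial_iF(x)=a_i\,\omega(x_i),\qquad i=1,\dots,N,
\tag{4}
$$

with constants $a_i$ depending on $F$. In that case, some set of two points is determining.

(b) Assume in addition that some block depending on at least two arguments is onto. Then the following are equivalent.

1. $\mathcal M(\mathcal C)$ admits a fundamental lemma.
2. A persistently exciting input exists.
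3. $\mathcal C$ is affine or monomial in a coordinate $\psi$, where $\psi$ is an analytic diffeomorphism of $\mathbb R$ onto an open interval.

### 4.2 Vector channels

A vector channel, such as the pose of a rigid body, is wired as a whole. This leaves room for further nonlinear classes.

**Theorem 3 (Classification for vector channels).** Let $\mathcal C$ be a library on $\mathbb W=\mathbb R^d$ that has a junction. The following are equivalent.

1. $\mathcal M(\mathcal C)$ admits a fundamental lemma.
2. A persistently exciting input exists.
3. At least one system in $\mathcal M(\mathcal C)$ is identifiable.
4. $\mathcal C$ is graded in coordinates given by a diffeomorphism of $\mathbb R^d$.

For a library with a junction on any connected manifold $\mathbb W$, one still has $1\Rightarrow2\Rightarrow3$. Statement 3 then implies that there are weights $\kappa$ and a smooth covering map $E:\mathbb R^d\to\mathbb W$ through which every block lifts to a map in $\mathcal G(\kappa)$.

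On $\mathbb R^d$, therefore, a class with a junction has no intermediate regime. Either one input identifies all controllable systems of a given order, or no finite set of experiments identifies any system.

**Corollary 1 (Signals on Lie groups).** Let $\mathbb W$ be a connected Lie group. If $\mathbb W$ is not nilpotent and $\mathcal C$ contains multiplication and inversion, then no system in $\mathcal M(\mathcal C)$ is identifiable. If $\mathbb W$ is nilpotent and simply connected, then the class generated by these two operations admits a fundamental lemma.

### 4.3 Fundamental lemma for graded systems

Let $s=\max_i\kappa_i$. For a window $z$, let $\Phi(z)$ be the vector of all monomials in its entries of weighted degree at most $s$, including the constant $1$. Let $H_L^\Phi(w)$ be obtained by applying $\Phi$ to each column of $H_L(w)$.

**Theorem 4 (Fundamental lemma for graded systems).** Let $\mathcal C$ be a graded library with weights $\kappa$ on a connected open set $\mathbb W\subseteq\mathbb R^d$.

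(a) If $H^\Phi_L(u)$ has full row rank, then $u$ is persistently exciting of order $L$. The converse holds if $\mathcal C=\mathcal G(\kappa)$.

(b) For all $m,p,n,L$, there is a length $T$, polynomially bounded in these integers for fixed $\kappa$, such that almost every $u_d\in(\mathbb W^m)^T$ is universal for order $n$ and has the following property. If $w_d=(u_d,y_d)$ is a trajectory of a controllable system in $\mathcal M(\mathcal C)$ with $p$ outputs and order at most $n$, then every trajectory $w$ of length $L$ of that system satisfies

$$
\Phi(w)=H^\Phi_L(w_d)\,g
\tag{5}
$$

for some $g$.

For $s=1$, the matrix $H_L^\Phi(u)$ is a Hankel matrix with a row of ones, as in (1), and (5) is the conclusion of Theorem 1. If $y=x$, then (5) also implies that $w$ is a trajectory, because the state equations are linear in $\Phi(w)$; compare [9, Lemma 2].

## 5 Input–output representations

A system has an *input–output representation* if there are an integer $\ell$ and a function $\Psi$ such that all its trajectories satisfy

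$$
y(t)=\Psi\big(u(t-\ell),\dots,u(t),\,y(t-\ell),\dots,y(t-1)\big),\qquad t>\ell .
$$

The function $\Psi$ need not be a block, or even continuous. This is the second guarantee of Section 2.

**Theorem 5 (Finite lag characterizes affine classes).** Let $\mathcal C$ satisfy the assumptions of Theorem 2(b), or let $\mathcal C$ be a library on $\mathbb R^d$ with a junction. Then every system in $\mathcal M(\mathcal C)$ has an input–output representation if and only if $\mathcal C$ is affine in suitable coordinates. In the junction case, if $\mathcal C$ is not affine in any coordinates, the property already fails for a controllable system of order one with two inputs.

In both settings, the ATI class of [2] is thus the largest class, up to coordinates, that provides both guarantees.

## 6 Discussion

### 6.1 Fixed dictionaries

Our negative results are consistent with fundamental lemmas for a fixed dictionary or a fixed polynomial degree. Such families are generally not closed under interconnection. Theorems 2 and 3 identify when a bound on the order is enough prior knowledge. In the remaining cases covered by these theorems, further information, such as a bound on the degree or on the number of blocks, is necessary.

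### 6.2 The role of the assumptions

Constants are essential. Without them, a family of analytic blocks could be countable, and a single generic point would distinguish all its unary members.

Surjectivity cannot be dropped from Theorem 2(b). The library generated by $\arcsin\big((\sin x+\sin u)/4\big)$ satisfies (4) with $\omega=\cos$. Its generator is periodic, so it is neither affine nor monomial in any coordinate.

Smoothness is automatic in one useful case. Suppose that a library of merely continuous blocks on $\mathbb R^d$ contains addition and all real gains, and has a determining set. Each $\mathcal C_N$ is then a finite-dimensional translation-invariant vector space. It is closed under mollification, so its smooth members form a dense subspace, which must be the whole space. Theorem 3 therefore applies. In particular, adding any continuous non-affine block, such as a saturation, to the scalar affine library destroys all persistently exciting inputs.

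## 7 Examples

**Example 1 (A bilinear component).** Consider the library generated by the onto block

$$
f(x,u)=xu+\alpha x+\beta u+\gamma .
$$

If (4) holds, then $a_1\omega(x)(x+\beta)=a_2\omega(u)(u+\alpha)$. Hence $\alpha=\beta$, and $\omega$ is proportional to $1/(x+\alpha)$. Substituting in (4) gives $f+\alpha=(x+\alpha)(u+\alpha)$. Conversely, this identity makes the library monomial in the coordinate $x+\alpha$. By Theorem 2, a fundamental lemma holds exactly when

$$
\alpha=\beta,\qquad \gamma=\alpha^2-\alpha .
$$

This separates the two components in (2).

**Example 2 (Nonholonomic kinematics).** The group law

$$
x\oplus u=(x_1+u_1,\ x_2+u_2,\ x_3+u_3+x_1u_2-x_2u_1)
$$

and its inversion belong to $\mathcal G(1,1,2)$. The class they generate admits a fundamental lemma. For one sample, $\Phi(u)=(1,u_1,u_2,u_1^2,u_1u_2,u_2^2,u_3)$, so seven generic samples are persistently exciting of order one. The group is not commutative, so Theorem 5 yields a system in the class with no input–output representation.

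By contrast, $SE(2)$, $SO(3)$, and $SE(3)$ are not nilpotent. By Corollary 1, the classes generated by their group operations contain no identifiable system.

## 8 Conclusion

We have classified the interconnection-closed model classes with constants that admit a fundamental lemma, for analytic scalar channels with an onto block of at least two arguments and for smooth channels in $\mathbb R^d$ with a junction. Up to coordinates, they are the affine, monomial, and graded classes. Only the affine ones also guarantee finite lag.

Vector channels without a junction are not classified here, and all data are assumed exact. For graded systems with hidden states, Theorem 4 gives generic universal inputs, and we do not claim that their length is minimal.

## Appendix A: Preliminary results

*Proof of Lemma 1.* A unary block can be viewed as a block that depends only on its first argument. Hence the first entries of the windows of a persistently exciting input form a determining set $D$.

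Freezing all but one argument of a block gives a unary block. Two blocks that agree on $D^N$ therefore agree on $\mathbb W\times D^{N-1}$, then on $\mathbb W^2\times D^{N-2}$, and finally on $\mathbb W^N$. Concatenating all points of $D^{mL}$ gives a persistently exciting input. ∎

**Lemma 2 (Unfalsified families).** Let $P_t:\mathbb W^N\to\mathbb W$ be a smooth family of maps, with $t$ near $0\in\mathbb R^r$. Assume that the $r$ derivatives $\partial P_t/\partial t_j|_{t=0}$ are linearly independent as functions on $\mathbb W^N$. Let $D\subset\mathbb W^N$ be finite with $d|D|<r$. Then there are a finite set $S\subset\mathbb W^N$ and a submanifold $U\subset\mathbb R^r$ of dimension at least $r-d|D|$ such that $P_t|_D$ is constant on $U$ and $t\mapsto P_t|_S$ embeds $U$ in $\mathbb W^{|S|}$.

*Proof.* Choose a finite $S$ on which the $r$ derivatives remain independent. Then $t\mapsto P_t|_S$ is an embedding on a neighborhood of $0$. In that neighborhood, choose a point where $t\mapsto P_t|_D$ has maximal rank. Its rank is constant nearby and at most $d|D|$. By the constant rank theorem, a local fiber is the required $U$. ∎

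## Appendix B: Proof of Theorem 4

The next lemma is a version of Sontag's universal input argument [12].

Consider systems $\sigma x=f_\theta(x,u)$ with $x\in\mathbb R^\alpha$, $u\in\mathbb R^b$, and $\theta\in\mathbb R^\beta$, together with a scalar *residual*

$$
r(t)=r_\theta\big(x(t),u(t),\dots,u(t+L-1)\big).
$$

Both maps are polynomial in all variables, including $\theta$. Call a state *silent* for $\theta$ if, starting from it, the residual vanishes at all times under all inputs. Successors of silent states are silent.

**Lemma 3 (Universal inputs).** Suppose that a space of functions of $x$, of dimension $\gamma\ge1$, contains $r_\theta$ for all fixed parameters and inputs and is invariant under composition with every $f_\theta(\cdot,u)$. Let $T\ge(\alpha+\beta+1)(\gamma+L-1)$. Then almost every input of length $T$ has the following property: for all $\theta$ and $x(1)$, if $r(1)=\dots=r(T-L+1)=0$, then $x(T+1)$ is silent.

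*Proof.* Put $K=\gamma+L-1$ and $J=\alpha+\beta+1$. It suffices to treat $T=JK$.

Fix $\theta$. Let $O_k$ be spanned by the functions $x(1)\mapsto r(t)$, for $t\le k$ and all inputs. Then

$$
O_{k+1}=O_1+\operatorname{span}\{g\circ f_\theta(\cdot,u): g\in O_k,\ u\in\mathbb R^b\}.
$$

The chain is stationary from its first repetition, and hence from $k=\gamma$. Thus a state is silent exactly when the first $\gamma$ residuals vanish for all inputs of length $K$.

It follows that the set $Y$ of triples $(\theta,x(1),u)$ violating the claim is semialgebraic. Along such a triple, no state is silent. Split $u$ into $J$ segments of length $K$. Given $\theta$, $x(1)$, and the earlier segments, each segment lies in a proper algebraic subset of $\mathbb R^{bK}$. The dimension of a semialgebraic set is at most that of its projection plus the largest fiber dimension [20]. Hence

$$
\dim Y\le\alpha+\beta+J(bK-1)<bT .
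$$

The projection of $Y$ to the inputs therefore has measure zero. ∎

*Proof of Theorem 4.* (a) Each component of the difference of two blocks has the form $\lambda^\top\Phi$, which proves sufficiency. Conversely, every $\lambda^\top\Phi$ is a component of a block of $\mathcal G(\kappa)$ whose other components vanish. Comparing this block with the zero block proves necessity.

(b) We apply Lemma 3 to two kinds of families. In both, the required function space consists of the polynomials in the state of weighted degree at most $s$.

First, drive two systems of $\mathcal M(\mathcal G(\kappa))$ of orders at most $n$ by the same input. Let the residual be one scalar component of $y-y'$. Let $\theta$ collect the coefficients of the two state equations and of this output component. For almost every input, equal outputs imply that the final pair of states $(x,x')$ is silent for every output component.

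Suppose that both systems lie in $\mathcal M(\mathcal C)$ and are controllable. Given a trajectory of the first, steer $x$ to its initial state. The pair remains silent, so the second system reproduces that trajectory. By symmetry, the behaviors coincide. The input is therefore universal.

Second, take one system with the residual $\lambda^\top\Phi(w(t),\dots,w(t+L-1))$, and include $\lambda$ in $\theta$. For almost every input, $\lambda^\top H^\Phi_L(w_d)=0$ implies that the final state is silent. By controllability, every state in $\mathbb W^n$ is then silent, so $\lambda^\top\Phi(w)=0$ for every trajectory $w$ of length $L$. This proves (5).

Only finitely many families are needed, and their dimensions $\alpha,\beta,\gamma$ are polynomially bounded in $m,p,n,L$ for fixed $\kappa$. ∎

## Appendix C: Proof of Theorem 2

All blocks in this appendix are analytic. By freezing arguments, we obtain $f\in\mathcal C_2$ with $\partial_1f\not\equiv0$ and $\partial_2f\not\equiv0$. We repeatedly use that a product of nonzero analytic functions on $\mathbb R^N$ is nonzero.

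A *family* in $N$ variables is a pair $(F,\theta)$ with $F\in\mathcal C_{N+k}$ and $\theta\in\mathbb R^k$. Its *base* is the block $F(\cdot,\theta)$. Its *tangent space* is the span of the functions $\partial F/\partial\theta_j(\cdot,\theta)$. Let $r_N$ be the supremum of the dimensions of these spaces.

Substituting families with bases $P_i$, tangent spaces $T_i$, and separate parameters into a block $G$ gives a family with base $G(P)$ and tangent space

$$
\sum_i\partial_iG(P)\,T_i .
\tag{6}
$$

**Lemma 4 (Invariant form).** If $r_N<\infty$ for all $N$, then (4) holds for some meromorphic $\omega\not\equiv0$.

*Proof.* Fix $N$, and call a family *maximal* if its tangent space has dimension $r_N$. For generic $\theta$, the family $f(x_1,\theta)$ has a nonconstant base and a nonzero tangent space. In particular, $r_N\ge1$.

*Step 1: there are $N$ maximal families whose bases satisfy $dP_1\wedge\dots\wedge dP_N\not\equiv0$.*

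Maximality persists under small changes of $\theta$. If all nearby bases of a maximal family are constant, then $r_N=1$, and the family $f(x_1,\theta)$ above is maximal. Thus some maximal family has a nonconstant base $P_1$.

Suppose that $P_1,\dots,P_l$ have been found with $dP_1\wedge\dots\wedge dP_l\not\equiv0$ and $l<N$. Choose $j$ with $dP_1\wedge\dots\wedge dP_l\wedge dx_j\not\equiv0$. The image of $(P_1,x_j)$ has nonempty interior, so both $\partial_1f(P_1,x_j)$ and $\partial_2f(P_1,x_j)$ are nonzero. By (6), the first fact makes $P_{l+1}=f(P_1,x_j)$ the base of a maximal family. The second gives $dP_1\wedge\dots\wedge dP_{l+1}\not\equiv0$.

*Step 2: if $G,G'\in\mathcal C_N$ both depend on $x_i$ and $x_j$, then*

$$
R=\frac{\partial_iG/\partial_jG}{\partial_iG'/\partial_jG'}
$$

*is constant.*

Substitute the families of Step 1 into $G$. The spaces $\partial_iG(P)T_i$ and $\partial_jG(P)T_j$ have dimension $r_N$, and their sum has dimension at most $r_N$ by (6). They are therefore equal. The same holds for $G'$, so $R(P)T_i=T_i$.

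Multiplication by $R(P)$ is thus an endomorphism of a nonzero finite-dimensional space. By the Cayley–Hamilton theorem, $R(P)$ satisfies a nonzero polynomial equation with constant coefficients. It is therefore locally constant where defined. Since $P$ is a local diffeomorphism on a dense open set, $R$ is constant on an open set, and hence everywhere.

*Step 3.* Put $\rho=\partial_1f/\partial_2f$. Let $F$ depend on $x_i$, and introduce a new variable $x_0$. Applying Step 2 to $f(F(x),x_0)$ and $f(x_i,x_0)$ gives

$$
\rho(F(x),x_0)\,\partial_iF(x)=a_i\,\rho(x_i,x_0).
$$

Fix $b$ such that $\partial_1f(\cdot,b)$ and $\partial_2f(\cdot,b)$ are nonzero. Clearing denominators and setting $x_0=b$ gives (4) with $\omega=\rho(\cdot,b)$. If $F$ does not depend on $x_i$, take $a_i=0$. ∎

We next record a consequence of (4). Let $\nu(b)=1+\operatorname{ord}_b\omega$. Thus $\nu\ge2$ at zeros, $\nu\le0$ at poles, and $\nu=1$ at all other points, which we call *regular*. For a nonconstant block $F$ and a point $x$, let $k\ge1$ be the order of vanishing of $F-F(x)$ at $x$, and let

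$$
\mu(x)=\min\{\nu(x_i): F\text{ depends on its $i$th argument}\}.
$$

Then

$$
k\,\nu(F(x))\ge\mu(x),
\tag{7}
$$

*with equality if $\mu(x)\neq0$ or if only one index attains the minimum.*

To see this, restrict (4) to a generic line $x+t\xi$, obtaining

$$
\omega(F)\,\frac{dF}{dt}=\sum_i a_i\xi_i\,\omega(x_i+t\xi_i).
$$

The left side has order $k\nu(F(x))-1$ at $t=0$. The right side has order at least $\mu(x)-1$. Its coefficient at that order is $\sum c_i\xi_i^{\mu(x)}$, summed over the minimizing indices, with all $c_i\ne0$. In the stated cases, this coefficient is nonzero for generic $\xi$.

*Proof of Theorem 2(a).* If $D$ is determining, Lemmas 1 and 2 give $r_N\le|D|^N$, so Lemma 4 applies.

Conversely, assume (4), and choose distinct points $b_1,b_2$ in an interval $I_0$ of regular points. For a nonconstant unary block $P$, (7) reads $k\nu(P(x))=\nu(x)$. Hence $P'$ does not vanish on $I_0$, and $P$ maps $I_0$ into a maximal interval $I_1$ of regular points. Let $\varphi_0,\varphi_1$ be primitives of $\omega$ on $I_0,I_1$. They are injective, and (4) gives $\varphi_1\circ P=a\varphi_0+c$.

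The values $P(b_1)$ and $P(b_2)$ determine $I_1$, $a$, and $c$. They therefore determine $P$ on $I_0$, and by analyticity on $\mathbb R$. Moreover, these values coincide only for constant blocks. Thus $\{b_1,b_2\}$ is determining. ∎

*Proof of Theorem 2(b).* $(1\Rightarrow2)$ An input that is universal for order zero is persistently exciting of order one.

$(2\Rightarrow3)$ Take $\omega$ from part (a). Let $G$ be onto and depend on $x_1$ and $x_2$. Call the arguments on which $G$ depends *essential*.

Suppose that $b$ is a pole and $x_i$ is essential. On the hyperplane $x_i=b$, the equality case of (7) shows that $G(x)$ is a pole whenever the other coordinates are regular. Poles form a closed discrete set, so $G$ is constant on this hyperplane, with a pole as its value. Hyperplanes belonging to different essential arguments intersect. Since there are at least two such arguments, $G$ has the same value on all these hyperplanes. Outside them, $\mu(x)\ge1$, so $G(x)$ is not a pole. As $G$ is onto, $\omega$ has at most one pole.

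If a pole $b$ exists, then $G-b$ vanishes on both $x_1=b$ and $x_2=b$. At $(b,\dots,b)$ we therefore have $k\ge2$, and (7) gives $k\nu(b)\ge\nu(b)$. Hence $\nu(b)=0$, and the pole is simple.

Suppose that $b$ is a zero of $\omega$. If $G(x)=b$, then no essential coordinate of $x$ is a pole. Thus (7) holds with equality and gives $\mu(x)\ge2$. Consequently, $G^{-1}(b)$ lies in the set where both $x_1$ and $x_2$ are zeros of $\omega$. The complement of this set is connected and dense. Hence $G-b$ cannot change sign, which contradicts surjectivity. So $\omega$ has no zeros.

If $\omega$ has no pole, its primitive $\psi$ is an analytic diffeomorphism onto an interval. In this coordinate, (4) says that all partial derivatives are constant, so $\mathcal C$ is affine.

Otherwise, translate the variable and scale $\omega$ so that $\omega(x)=1/x+\eta(x)$ with $\eta$ analytic. Put

$$
\psi(x)=x\exp\int_0^x\eta .
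$$

Then $\psi'(x)=x\omega(x)\exp\int_0^x\eta$ never vanishes. In the coordinate $z=\psi(x)$, (4) becomes $z_i\partial_iF=a_iF$. The Taylor series of $F$ at $0$ can contain only the monomial with exponents $a_i$, so $\mathcal C$ is monomial.

$(3\Rightarrow1)$ The affine case follows from Theorem 4. In the monomial case, consider a controllable system of order at most $n$. Draw an edge $j\to i$ if the update of $x_i$ depends on $x_j$. Starting from the zero state, all coordinates on a directed cycle would remain zero forever. Controllability therefore makes the graph acyclic.

It follows that $y(t)=Q(u(t-n),\dots,u(t))$ for all $t>n$, where the components of $Q$ are blocks that do not depend on the initial state. Every state can be reached by an input of length at least $n$, so $Q$ determines the behavior. An input that is persistently exciting of order $n+1$ determines $Q$. Such an input exists by Lemma 1 and part (a), applied with $\omega=\psi'/\psi$. ∎

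## Appendix D: Proof of Theorem 3

The implication $1\Rightarrow2$ follows as in Appendix C. A persistently exciting input identifies the systems of order zero, which gives $2\Rightarrow3$. Theorem 4 gives $4\Rightarrow1$. It remains to derive the covering statement from statement 3. This also proves $3\Rightarrow4$, since a smooth covering map $\mathbb R^d\to\mathbb R^d$ is a diffeomorphism.

**Lemma 5 (Dilation-invariant spaces).** Let $V$ be a finite-dimensional space of smooth maps $\mathbb R^q\to\mathbb R^d$ that is invariant under $(\Lambda v)(z)=v(2z)$. Then $V$ consists of polynomials.

*Proof.* Fix a norm on $V$ and let $C=\|\Lambda\|$. Since $v(z)=(\Lambda^kv)(2^{-k}z)$, for each multi-index $\alpha$ and point $z$ there is a constant $c$ such that

$$
|\partial^\alpha v(z)|\le c\,2^{-k|\alpha|}C^k\|v\|\qquad\text{for all }k .
$$

Hence $\partial^\alpha v=0$ whenever $2^{|\alpha|}>C$. ∎

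**Normalization.** Fix $a,b\in\mathbb W$, and put

$$
e=j(a,b),\qquad x\oplus y=j\big(j'(x,b),\,j''(a,y)\big).
$$

Then $x\oplus e=e\oplus x=x$. The equation $x\oplus y=z$ has unique solutions $y=x\backslash z$ and $x=z/y$, and both divisions are blocks. The operation need not be associative or commutative.

Identify $T_e\mathbb W$ with $\mathbb R^d$. Let $M(x):\mathbb R^d\to T_x\mathbb W$ be the derivative at $e$ of $y\mapsto x\oplus y$. It is invertible, and $M(e)=I$.

**Variations.** A *variation* of $P\in\mathcal C_N$ is a map

$$
x\mapsto\frac{d}{dt}\Big|_{t=0}F(x,\theta(t)),
$$

where $F\in\mathcal C_{N+k}$ and $\theta$ is a smooth curve in $\mathbb W^k$ with $F(\cdot,\theta(0))=P$. Let $\mathcal T_P$ be the set of variations of $P$, and let $V_N$ be the set of variations of the constant block $e\in\mathcal C_N$.

The derivative of $\oplus$ at $(e,e)$ is addition. Hence $V_N$ is a vector space of maps $\mathbb W^N\to\mathbb R^d$. It contains the constants, and substituting blocks into an element of $V_N$ gives an element of some $V_{N'}$. Passing from a curve $P_t$ to $P\backslash P_t$ and back shows that

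$$
\mathcal T_P=M(P)\,V_N .
\tag{8}
$$

**Step 1: every $V_N$ is finite-dimensional.** Suppose that $V_1$ is infinite-dimensional. Take any system (3) and finitely many of its trajectories. Let $D$ be the set of values of the first input in these trajectories.

Combine $r>d(|D|+n)$ curves of blocks with independent variations in $V_1$, using $\oplus$. This gives a family $P_t$ as in Lemma 2. Take $S$ and $U$ from that lemma, fix $t_0\in U$, and put $Q_t=P_{t_0}\backslash P_t$. Then $Q_t=e$ on $D$ for all $t\in U$.

Replace the first output by $h_1(x,u)\oplus Q_t(u_1)$. The resulting systems have the same state equation and reproduce the data. Now fix an initial state and an input whose first channel runs through $S$. As $t$ ranges over $U$, the outputs form a submanifold of dimension greater than $nd$. Under the same input, the outputs of the original system from all initial states form a smooth image of $\mathbb W^n$, whose Hausdorff dimension is at most $nd$. Some modified system thus has a different behavior. No system is identifiable, contrary to statement 3.

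Hence $\dim V_1<\infty$, and evaluation on some finite set $D'$ is injective on $V_1$. By freezing arguments as in Lemma 1, evaluation on $(D')^N$ is injective on $V_N$.

**Step 2: an element of $V_N$ that vanishes on a nonempty open set is zero.** Let $V^x\subseteq V_N$ consist of the elements vanishing near $x$. The translations $x\mapsto(b_1\oplus x_1,\dots,b_N\oplus x_N)$ and their inverses preserve $V_N$ and act transitively. Hence $\dim V^x$ does not depend on $x$. Since $V^x$ has a finite basis, $V^x\subseteq V^{x'}$ for $x'$ near $x$. Thus $V^x$ is locally constant, and therefore constant. Its elements vanish everywhere.

**Step 3: coordinates.** The block $\delta(x)=x\oplus x$ fixes $e$ and has derivative $2I$ there. Sternberg's theorem [19] states that a smooth invertible local contraction is smoothly conjugate to its linear part if no eigenvalue is a product of two or more eigenvalues, with repetitions allowed. Applied to the local inverse of $\delta$, it gives a smooth map $E$ near $0\in\mathbb R^d$ with

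$$
E(0)=e,\qquad DE(0)=I,\qquad \delta(E(z))=E(2z).
\tag{9}
$$

The last identity extends $E$ smoothly to all of $\mathbb R^d$.

Let $\pi\in\mathcal C_N$ be the first projection, and let $\Delta$ apply $\delta$ to each argument. The linear map $Y\mapsto D\delta(x_1)Y$ sends $\mathcal T_\pi$ into $\mathcal T_{\delta\circ\pi}$. It is injective by Step 2, since $D\delta$ is invertible near $e$. By (8), the two spaces have equal dimension, so it is onto. Since $\delta\circ\pi=\pi\circ\Delta$, every $X\in\mathcal T_\pi$ has a corresponding $Y\in\mathcal T_\pi$ with

$$
D\delta(x_1)\,Y(x)=X(\Delta x).
\tag{10}
$$

Taking $X=M(x_1)v$ with $v$ constant shows that $D\delta$ is onto at every point. By (9), $E$ is a local diffeomorphism everywhere.

**Step 4: variations are polynomial.** Let $E$ act on tuples componentwise, and define

$$
\tilde v=v\circ E,\qquad \tilde V_N=\{\tilde v:v\in V_N\},\qquad \tilde M(z)=DE(z)^{-1}M(E(z)).
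$$

The space $V_N$ is invariant under composition with $\Delta$, so $\tilde V_N$ is invariant under $\Lambda$. By Lemma 5, it consists of polynomials of degree at most some $k_N$.

Put $U_N=\tilde M(z_1)\tilde V_N$. By (8), its elements are the maps $\tilde X(z)=DE(z_1)^{-1}X(Ez)$ with $X\in\mathcal T_\pi$. Differentiating (9) turns (10) into $2\tilde Y(z)=\tilde X(2z)$. Thus $U_N$ is invariant under $\Lambda$. Being finite-dimensional, it is also invariant under $\Lambda^{-1}$. For $\tilde v\in\tilde V_N$ we obtain

$$
\tilde M(2^{-k}z_1)\,\tilde v(z)=\Lambda^{-k}\big(\tilde M(z_1)\Lambda^k\tilde v\big)\in U_N .
$$

Letting $k\to\infty$ gives $\tilde v\in U_N$, since finite-dimensional spaces are closed under pointwise limits. The two spaces have equal dimension, so

$$
\tilde M(z_1)\,\tilde V_N=\tilde V_N .
\tag{11}
$$

In particular, the columns of $\tilde M^{-1}$ lie in $\tilde V_1$.

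**Step 5: local lifts are polynomial.** Let $P\in\mathcal C_N$, and let $\tilde P$ be a smooth map on a connected open set with $E\circ\tilde P=P\circ E$.

Fix $\xi\in\mathbb R^d$. Replace $x_i$ by $x_i\oplus\theta(t)$, where $\theta(0)=e$ and $\theta'(0)=\xi$. This shows that $\partial_iP(x)M(x_i)\xi\in\mathcal T_P$. By (8), there is $v\in V_N$ such that

$$
\partial_i\tilde P(z)\,\tilde M(z_i)\,\xi=\tilde M(\tilde P(z))\,\tilde v(z).
\tag{12}
$$

By (11) in $N+1$ variables, there is $v'\in V_{N+1}$ with $\tilde M(z_0)\tilde v(z)=\tilde v'(z_0,z)$ for all $z_0$ and $z$. Setting $z_0=\tilde P(z)$ identifies the right side of (12) with $v'(P(Ez),Ez)$, which belongs to $\tilde V_N$.

Hence $\partial_i\tilde P$ is polynomial of degree at most $k_N+k_1$. Thus $\tilde P$ is polynomial of degree at most $s_N:=k_N+k_1+1$.

**Step 6: $E$ is a covering map.** The local inverses of the maps $z\mapsto a\oplus E(z)$, for $a\in\mathbb W$, form an atlas. In these charts, a block $P$ is a local lift of a block

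$$
x\mapsto b\backslash P(a_1\oplus x_1,\dots,a_N\oplus x_N).
$$

By Step 5, all blocks are locally polynomial in this atlas. Taking $P$ to be the identity shows that the transition maps are too. The atlas therefore defines an analytic structure in which $E$ and all blocks are analytic. By the identity theorem, each local lift, extended as a polynomial, satisfies $E\circ\tilde P=P\circ E$ everywhere.

Lift $\oplus$, $\backslash$, and $/$ so that $(0,0)\mapsto0$, and use the same symbols for the lifts. The unit and division identities hold near $0$, and hence everywhere.

The image of $E$ is open and is closed under $\oplus$. If $y$ lies in its closure, choose $x$ in the image so close to $y$ that $x\backslash y$ is also in the image. Then $y=x\oplus(x\backslash y)$ is in the image. Since $\mathbb W$ is connected, $E$ is onto.

Let $O$ be an open neighborhood of $0$ on which $E$ is injective. We claim that

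$$
E^{-1}\big(a\oplus E(O)\big)=\bigsqcup_{c\in E^{-1}(a)}c\oplus O .
$$

Indeed, $E(z)=a\oplus E(o)$ determines $o\in O$ uniquely, and then $c=z/o$ is the unique solution of $z=c\oplus o$ and satisfies $E(c)=a$. Each set $c\oplus O$ is open and is mapped diffeomorphically onto $a\oplus E(O)$. So $E$ is a covering map, and every block has a polynomial lift.

**Step 7: passage to vector spaces.** All lifts of all blocks form a library $\tilde{\mathcal C}$ on $\mathbb R^d$. Let $Z_N$ be the Zariski closure of $\tilde{\mathcal C}_N$ in the space of polynomial maps of degree at most $s_N$. Composition is polynomial in the coefficients, so $Z=\bigcup_NZ_N$ is again a library.

By (9), $\tilde{\mathcal C}$ contains $z\mapsto2^kz$ for all $k\ge0$. Thus $Z$ contains every real gain $z\mapsto tz$. It also contains addition, because $Z_2$ is closed and

$$
z+z'=\lim_{t\to0}t^{-1}\big((tz)\oplus(tz')\big).
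$$

Each $Z_N$ is therefore a vector space invariant under $F\mapsto F(t\,\cdot)$. It contains the homogeneous parts of its elements.

**Step 8: the weights.** Let $A_k\subseteq\mathbb R^d$ be spanned by the values of all maps in $Z$ that are homogeneous of degree $k$. Then $A_0=A_1=\mathbb R^d$.

If $H\in Z$ is homogeneous of degree $k+1$, the degree-$k$ part of $H(z+a)$ takes the value $(k+1)H(a)$ at $z=a$. Hence $A_{k+1}\subseteq A_k$.

If $H\in Z_N$ is homogeneous of degree $k$ and $H(a_1,\dots,a_N)\ne0$, write $a_{lj}$ for the coordinates of $a_l$. Then

$$
(y_1,\dots,y_d)\mapsto H\Big(\sum_ja_{1j}y_j,\dots,\sum_ja_{Nj}y_j\Big)
$$

belongs to $Z_d$, is homogeneous of degree $k$, and is nonzero at the standard basis. Hence $A_k=0$ for $k>s_d$.

Choose a basis $e_1,\dots,e_d$ and positive integers $\kappa_i$ such that $A_k=\operatorname{span}\{e_i:\kappa_i\ge k\}$, and use the corresponding linear coordinates.

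Fix $F\in Z_N$ and $b\in(\mathbb R^d)^N$. The weight-$k$ part of each entry of $b$ lies in $A_k$. It is therefore a sum of values of homogeneous maps of degree $k$ in $Z$. Add these maps, giving each its own variables. We obtain a tuple $G$ of maps in $Z$ and a point $a$ such that $G(ta)$ is $b$ with each coordinate of weight $k$ multiplied by $t^k$. Thus

$$
F(G(ta))=\sum_kt^kF^{[k]}(b),
$$

where $F^{[k]}$ is the part of $F$ of weighted degree $k$.

Since $F\circ G\in Z$, the coefficient of $t^k$ lies in $A_k$. As $b$ is arbitrary, the $i$th component of $F^{[k]}$ vanishes for $k>\kappa_i$. Therefore $\tilde{\mathcal C}\subseteq Z\subseteq\mathcal G(\kappa)$. ∎

*Proof of Corollary 1.* Suppose that some system is identifiable, and take $\oplus$ to be the group law. With $s=\max_i\kappa_i$, lift the iterated commutator of $s+1$ elements so that it vanishes at the origin. The fibers of $E$ are discrete, so the lift vanishes whenever one argument is zero. Every monomial in it involves all $s+1$ arguments, while its degree is at most $s$. It is therefore zero, and the group is nilpotent.

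Conversely, on a simply connected nilpotent group, use exponential coordinates adapted to the lower central series. The Baker–Campbell–Hausdorff formula shows that multiplication is graded, and inversion is $z\mapsto-z$. Theorem 4 applies. ∎

## Appendix E: Proof of Theorem 5

For an affine system, the Cayley–Hamilton theorem gives $\chi(\sigma)y=Q(\sigma)u+c$, where $\chi$ is the monic characteristic polynomial of the state matrix and $\deg Q\le\deg\chi$. This is an input–output representation. We now prove necessity.

*Scalar case.* For $F\in\mathcal C_{N+k}$, consider the system $\sigma x=x$, $y=F(u,x)$. Suppose that $F(a,\theta)=F(a,\theta')$. From the initial states $\theta$ and $\theta'$, apply the input $a$ for $\ell$ steps and then an arbitrary input $b$. The past outputs agree, so an input–output representation forces $F(b,\theta)=F(b,\theta')$.

Within each family, agreement at one point thus implies agreement everywhere. Lemma 2 gives $r_N\le1$, and Lemma 4 gives (4). By Theorem 2, $\mathcal C$ is affine or monomial in some coordinate. A monomial depending on two arguments violates the property just proved: take one of them as the input and set $a=0$. Hence $\mathcal C$ is affine.

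*Junction case.* Use the operation $\oplus$ of Appendix D. Call $C\in\mathcal C_2$ a *gate* if $C(x,e)=C(e,y)=e$ for all $x,y$, while $C(a,b)\ne e$ for some $a,b$.

If a gate exists, the system

$$
\sigma x=x\oplus u_1,\qquad y=C(x,u_2)
$$

is controllable in one step. Hold $u_1=e$, apply $u_2=e$ for $\ell$ steps, and then apply $u_2=b$. The initial states $e$ and $a$ give equal outputs for $\ell$ steps and different outputs at the next. Since $\ell$ is arbitrary, the system has no input–output representation.

Suppose that no gate exists. For each fixed $z$, the blocks

$$
(x\oplus y)\backslash(y\oplus x),\qquad \big((x\oplus y)\oplus z\big)\backslash\big(x\oplus(y\oplus z)\big)
$$

equal $e$ whenever $x=e$ or $y=e$. They are therefore identically $e$. Thus $(\mathbb W,\oplus)$ is a simply connected abelian Lie group, and we may choose coordinates in which $\oplus$ is addition on $\mathbb R^d$.

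For unary blocks $P$ and binary blocks $Q$, the absence of gates now gives

$$
P(x+y)-P(x)-P(y)+P(0)=0,
$$

$$
Q(x,y)-Q(x,0)-Q(0,y)+Q(0,0)=0 .
$$

Apply these identities to any block with its other arguments frozen. All its second derivatives vanish, so it is affine. ∎
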